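# Doubly exponential dependence on the dimension for Newton-like inertial dynamics with Yosida and Tikhonov regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We examine how far the parameter conditions can be relaxed in the $\mathcal O(1/t^2)$ estimates of Boţ, Csetnek and László for Newton-like inertial dynamics. The damping is $\alpha/t$ with $\alpha>1$, the Yosida parameter is $\lambda t^2$, and the Tikhonov parameter is $o(1/t^2)$. Let $\lambda$ lie strictly between an explicit number $\underline\lambda(\alpha)$ and the known bound $1/(\alpha-1)^2$. We prove that the rate for the Yosida residual still holds for every maximally monotone operator on $\mathbb R^d$ having a zero, but that its best constant is $\exp(\exp(\Theta(d)))$. In convex minimization, the same law holds for the function values when $0<\lambda<(3-\alpha)/(2(\alpha-1)^2)$. Above the respective upper bounds on $\lambda$, the constants are bounded independently of the dimension. Below them, the rates fail by a power of $t$ in infinite dimension.

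**Key Words.** monotone inclusion, vanishing damping, Yosida regularization, Tikhonov regularization, lower bounds, dependence on the dimension

**AMS subject classification.** 37N40, 47H05, 52A40, 65K10, 90C25.

## 1 Introduction

### 1.1 The dynamical system and the main result

Throughout, $A$ is a maximally monotone operator on a real Hilbert space $\mathcal H$ with $S:=A^{-1}(0)\ne\emptyset$, and $x^*$ is the element of minimum norm of $S$. We write $J_{\eta A}=(\mathrm{Id}+\eta A)^{-1}$ and $A_\eta=\eta^{-1}(\mathrm{Id}-J_{\eta A})$. If $A=\partial f$, with $f$ proper, convex and lower semicontinuous, then $J_{\eta A}=\operatorname{prox}_{\eta f}$ and $A_\eta$ is the gradient of the Moreau envelope $f_\eta$, see [8].

Boţ, Csetnek and László [9] introduced a family of evolution equations with damping $\alpha/t^q$. We study the member $q=1$, for which their rates are fastest:
$$\ddot x(t)+\frac\alpha t\dot x(t)+\beta\frac d{dt}\big(A_{\lambda(t)}(x(t))\big)+A_{\lambda(t)}(x(t))+\epsilon(t)x(t)=0,\qquad t\ge t_0>0.\tag{1}$$
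A trajectory is a solution for which $x$ and $\dot x+\beta A_{\lambda(\cdot)}(x)$ are of class $C^1$.

**General assumption:**

- $\alpha>1$, $\beta\ge0$ and $\lambda(t)=\lambda t^2$ with $\lambda>0$;
- $\epsilon:[t_0,+\infty)\to[0,+\infty)$ is continuous and $t^2\epsilon(t)\to0$ as $t\to+\infty$.

The second condition covers all nonincreasing $\epsilon$ with $\int^{+\infty} t\epsilon(t)dt<+\infty$, as in [9, Theorems 2 and 10]. For $q=1$ those theorems give the rate $o(1/t^2)$ for the Yosida residual and for the function values. Their hypotheses imply $\lambda>1/(\alpha-1)^2$. We determine the price of taking a smaller $\lambda$.

To measure it, put $D_0:=\|x^*\|+\|x(t_0)\|+t_0\|\dot x(t_0)\|$ and, for fixed parameters, define
$$\Gamma_0(d):=\sup\frac{t^2\|A_{\lambda(t)}(x(t))\|}{D_0},\qquad \Gamma_1(d):=\sup\frac{t^2\big(f(\operatorname{prox}_{\lambda(t)f}(x(t)))-\min f\big)}{D_0^2}.$$
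The first supremum runs over all operators $A$ on $\mathbb R^d$ as above, all trajectories with $D_0>0$ and all $t\ge t_0$. The second is restricted to $A=\partial f$.

We treat both problems together. The index $j=0$ refers to general operators and $j=1$ to subdifferentials. Set
$$\lambda_0:=\frac1{(\alpha-1)^2},\qquad\lambda_1:=\frac{3-\alpha}{2(\alpha-1)^2},\qquad\underline\lambda:=\frac1{(\alpha+3)\big(\alpha+3+2\sqrt{2\alpha+2}\big)}.$$
We call $\lambda$ *admissible* if $j=1$, or if $j=0$ and $\lambda>\underline\lambda$. For instance, $\alpha=2$ gives $\lambda_0=1$, $\lambda_1=1/2$ and $\underline\lambda\approx0.02$.

Positive constants denoted by $c_\alpha,C_\alpha$ depend only on $\alpha$. Constants denoted by $C$ depend only on the parameters $\alpha,\beta,\lambda,t_0,\epsilon$, and never on $\mathcal H$, $A$ or the trajectory. All of them may change from line to line.

**Theorem 1.** *Let $j\in\{0,1\}$. Under the general assumption the following hold.*

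*(i) If $\lambda<\lambda_j$ is admissible, then $\Gamma_j(d)$ is finite for every $d$, and*
$$c_\alpha(\lambda_j-\lambda)^3\le\liminf_{d\to+\infty}\frac{\ln\ln\Gamma_j(d)}d\le\limsup_{d\to+\infty}\frac{\ln\ln\Gamma_j(d)}d\le C_\alpha\ln\frac{\lambda_j}\lambda.$$

*(ii) If $\lambda>\lambda_j$, or if $\lambda=\lambda_j$ and $\int^{+\infty}t\epsilon(t)dt<+\infty$, then $\sup_d\Gamma_j(d)<+\infty$.*

*(iii) If $\lambda$ is admissible and $\dim\mathcal H<+\infty$, then every trajectory converges to a point of $S$. The residual, and for $j=1$ the gap in the values, are $o(1/t^2)$. The limit is $x^*$ if $\int^{+\infty}t\epsilon(t)dt=+\infty$.*

*(iv) If $\lambda<\lambda_j$ and $\dim\mathcal H=+\infty$, then some operator of class $j$ has an unbounded trajectory which satisfies, for large $t$,*
$$\|A_{\lambda(t)}(x(t))\|\ge\frac{t^{\gamma-2}}C\quad\text{and, if }j=1,\quad f(\operatorname{prox}_{\lambda(t)f}(x(t)))-\min f\ge\frac{t^{2\gamma-2}}C,$$
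*where $\gamma=c_\alpha(\lambda_j-\lambda)^2$. If $\lambda_j-\lambda$ is small enough in terms of $\alpha$, no trajectory satisfies either bound with $\gamma>C_\alpha(\lambda_j-\lambda)^2$.*

The main contribution is the two-sided estimate (i). The other statements delimit its range of validity. In particular, throughout the range of (i), the asymptotic rates of [9] are true in every $\mathbb R^d$, and yet a space of dimension $\mathcal O(\ln\ln T)$ suffices to make them fail by a power of $t$ up to time $T$ (Theorems 8 and 9).

### 1.2 Related works

For the equation $\ddot x+\frac\alpha t\dot x+\nabla f(x)=0$ of Su, Boyd and Candès [18], the values decay as $\mathcal O(t^{-2})$ if $\alpha\ge3$ and as $\mathcal O(t^{-2\alpha/3})$ if $\alpha<3$, see [4]. Morteza [15] recently constructed unbounded planar trajectories for every $\alpha<3$.

The quadratically growing Yosida parameter is due to Attouch and Peypouquet [7]. Attouch and László [5] added the Newton-like term under the condition $\lambda>1/(\alpha-1)^2$. The same condition appears in [9] and in the recent work of Marcavillaca and Roldán [14]. For subdifferentials and $\alpha>3$ no lower bound on $\lambda$ is needed, see [3] and, for a related system, [12]. These analyses use Lyapunov functions that are insensitive to the dimension. When the damping and the Yosida parameter are constant, Attouch and Maingé [6] showed with a planar rotation that the analogous condition is sharp. Theorem 1 shows that (1) behaves differently: for $\underline\lambda<\lambda<\lambda_0$ there is no finite-dimensional counterexample to convergence.

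Our proofs borrow several known ideas.

- The change of time to a heavy ball system is studied in [2].
- The moving average in Section 3 is a multiplier of the type introduced by Zames and Falb [20].
- Centroids and Grünbaum's inequality [11] are standard in cutting plane methods and in chasing nested convex bodies [1]. Manselli and Pucci [13] used nested convex sets to obtain dimension-dependent bounds for first order descent curves.
- Our examples combine screw lines in Hilbert space [19], the random Fourier features of Rahimi and Recht [16], and Rockafellar's construction of a convex function from prescribed subgradients [17].

## 2 Energy estimates in arbitrary dimension

Put $s=\ln t$ and $s_0=\ln t_0$, and denote derivatives with respect to $s$ by primes. Define
$$a:=\alpha-1,\qquad\Delta:=a^2(\lambda_j-\lambda)=1-\frac{ja}2-\lambda a^2,\qquad b(s):=\frac\beta t,\qquad\mu(s):=t^2\epsilon(t).$$
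The functions $b$ and $\mu$ tend to zero, and $b$ is integrable. Along a trajectory set
$$u(s):=x(t),\quad w(s):=t^2A_{\lambda(t)}(x(t)),\quad y(s):=J_{\lambda(t)A}(x(t)),\quad v(s):=t\dot x(t)+b(s)w(s).$$
Then (1) is equivalent to
$$u'=v-bw,\qquad v'=-av-w+\alpha bw-\mu u,\tag{2}$$
where $w$ and $y$ are determined by
$$u=y+\lambda w,\qquad e^{-2s}w\in Ay.\tag{3}$$
Here $w$ is continuous in $(s,u)$ and $1/\lambda$-Lipschitz in $u$. Hence Cauchy data at any time determine a unique solution on $[s_0,+\infty)$.

If $j=1$, we normalize $\min f=0$ and put $F(s):=t^2f(y(s))$ and $G(s):=t^2f_{\lambda(t)}(x(t))$. If $j=0$, we put $F=G=0$. The identity $\partial_\eta f_\eta=-\frac12\|\nabla f_\eta\|^2$, see [3], gives
$$G=F+\frac{j\lambda}2\|w\|^2,\qquad G'=2F+j\langle w,u'\rangle.$$
We also introduce the affine functions
$$\ell_s(\xi):=F(s)+\langle w(s),\xi-y(s)\rangle.$$

Fix $z\in S$ and write $X:=u-z$ and $N:=\|X\|+\|v\|$. By monotonicity or convexity, $\ell_s(z)\le0$, that is, $\langle w,y-z\rangle\ge F\ge0$. Since $X=(y-z)+\lambda w$, it follows that
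$$\langle w,X\rangle\ge\lambda\|w\|^2,\quad\lambda\|w\|\le\|X\|,\quad\|y-z\|\le\|X\|,\quad0\le F\le G\le\frac{\|X\|^2}{2\lambda}.\tag{4}$$
For $z=x^*$ we have $N(s_0)\le CD_0$.

Each energy $Q$ below is a quadratic form plus a nonnegative multiple of $G$. We denote by $\mathcal DQ$ its derivative computed with the terms containing $b$ and $\mu$ deleted from (2). With the convention $\nabla_uG=jw$,
$$Q'=\mathcal DQ+b\langle\alpha\nabla_vQ-\nabla_uQ,w\rangle-\mu\langle\nabla_vQ,u\rangle.\tag{5}$$
The basic energy is
$$W:=\frac a2\|X\|^2+\langle X,v\rangle+\Big(a\lambda+\frac j4\Big)\|v\|^2+\frac12G.$$
Differentiation gives
$$\begin{aligned}\mathcal DW&=\Big(1-\frac{ja}2-2a^2\lambda\Big)\|v\|^2-2a\lambda\langle v,w\rangle-\langle w,X\rangle+F\\&=\Delta\|v\|^2-\lambda\|av+w\|^2+\ell_s(z).\end{aligned}\tag{6}$$

The form $\frac a2\|X\|^2+\langle X,v\rangle+m\|v\|^2$ is positive definite when $m>1/(2a)$. If $\lambda_j>0$, then $ja<2$ and
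$$a\lambda_j+\frac j4=\frac1a-\frac j4>\frac1{2a}.\tag{7}$$
If $\lambda_j\le0$, then $j=1$ and $a\ge2$, so $a\lambda+\frac14>\frac1{2a}$. Thus $W$ is comparable to $N^2$ whenever $\lambda\ge\lambda_j$.

**Proposition 2.** *Assume that $\lambda>\lambda_j$, or that $\lambda=\lambda_j$ and $\int^{+\infty}t\epsilon(t)dt<+\infty$. Then $\|x(t)-x^*\|\le CD_0$ for all $t\ge t_0$.*

*Proof.* Take $z=x^*$. By (4)–(6) and Young's inequality,
$$W'\le\Delta\|v\|^2+CbW+\mu\big(C\|v\|^2+C\|z\|^2-W/C\big).$$
If $\int\mu\,ds=\int t\epsilon\,dt$ is finite, Gronwall's lemma gives $W\le CD_0^2$.

If $\Delta<0$, then $\Delta+C\mu\le0$ after a time depending only on the parameters. Up to that time we use Gronwall's lemma. After it, $W'\le CbW$ whenever $W\ge C^2\|z\|^2$, and $b$ is integrable. Again $W\le CD_0^2$. ■

For smaller $\lambda$ we have polynomial bounds. It will be essential that the exponent in (8) is less than $2$.

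**Lemma 3.** *(a) If $\lambda$ is admissible, there exists $\nu\in(0,2)$, depending only on $\alpha$ and $\lambda$, such that*
$$N(s)\le Ce^{(2-\nu)(s-r)}\big(N(r)+\|z\|\big)\qquad\text{for }s\ge r\ge s_0.\tag{8}$$
*(b) If $\lambda_j-\lambda$ is positive and small enough in terms of $\alpha$, then (8) holds with $C_\alpha\Delta^2$ in place of $2-\nu$.*

*Proof.* Suppose that $Q$ is comparable to $N^2$ and that $\mathcal DQ\le2\gamma Q$ with $\gamma>0$. By (5),
$$Q'\le\big(2\gamma+C(b+\mu)\big)(Q+\|z\|^2).$$
Since $b+\mu\to0$, (8) follows with any exponent larger than $\gamma$. It remains to choose $Q$.

(a) If $j=1$, take $Q=\frac12\|X\|^2+\frac12\|v\|^2+G$. Then $\mathcal DQ=\langle X,v\rangle-a\|v\|^2+2F\le2Q$.

Let $j=0$. For $\gamma>0$ put $a_\gamma=a+2\gamma$ and $p=\gamma(\gamma+a)$. At $\gamma=2$ we have $a_\gamma(a_\gamma+2\sqrt p)=1/\underline\lambda$. We can therefore fix $\gamma<2$ with $\lambda a_\gamma(a_\gamma+2\sqrt p)\ge1$. For $Y=v-\gamma X$ we have $\mathcal DX=\gamma X+Y$ and $\mathcal DY=\gamma Y-a_\gamma Y-pX-w$. The positive definite form
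$$Q=\frac12\|Y\|^2+\frac{a_\gamma}2\langle X,Y\rangle+\frac12\Big(p+\frac{a_\gamma^2}2+a_\gamma\sqrt p\Big)\|X\|^2$$
satisfies, by (4),
$$\begin{aligned}\mathcal DQ-2\gamma Q&=-\frac{a_\gamma}2\|Y-\sqrt pX\|^2-\langle w,Y-\sqrt pX\rangle-\Big(\frac{a_\gamma}2+\sqrt p\Big)\langle w,X\rangle\\&\le\Big(\frac1{2a_\gamma}-\lambda\Big(\frac{a_\gamma}2+\sqrt p\Big)\Big)\|w\|^2\le0.\end{aligned}$$

(b) Take $Q=W-\Delta\langle X,v\rangle$. For small $\Delta$ we have $\lambda\ge\lambda_j/2$ and, by (7), $Q\ge c_\alpha N^2$. From (6),
$$\mathcal DQ\le-\lambda\|av+w\|^2+\Delta\langle X,av+w\rangle\le\frac{\Delta^2}{4\lambda}\|X\|^2\le C_\alpha\Delta^2Q.\qquad■$$

## 3 Fast rates and convergence in finite dimension

When $\Delta>0$, the first term in (6) has the wrong sign. We will compensate for it with a moving anchor at which $\ell_s$ is sufficiently negative. The next lemma constructs this anchor. Whenever the construction fails to compensate, a convex body loses a definite fraction of its volume, and this cannot happen too often.

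We write $\mathbb B$ for the closed unit ball of $\mathbb R^d$ and $\operatorname{Var}$ for total variation.

**Lemma 4.** *Let $\nu,\sigma>0$. For every $s\ge s_1$ let $\pi_s\in\mathbb B$, and let $L_s$ be an affine function on $\mathbb R^d$ with $\|\nabla L_s\|\le1$. Assume that*
$$L_r(\pi_s)\le e^{-\nu(s-r)}\qquad\text{for }s_1\le r\le s.$$
*Then there are $\zeta:[s_1,+\infty)\to\mathbb B$ and a measurable $g\ge0$ such that*
$$\sigma L_s(\pi_s)+L_s(\zeta(s))\le g(s)\qquad\text{for all }s\ge s_1,\tag{9}$$
$$\operatorname{Var}\zeta+\int_{s_1}^{+\infty}g\le C'd^3(1+\sigma)^{3d},\tag{10}$$
*where $C'$ depends only on $\nu$ and $\sigma$.*

*Proof.* **Construction.** The sets
$$K(s):=\{\xi\in\mathbb B:\ L_r(\xi)\le e^{-\nu(s-r)}\text{ for all }r\in[s_1,s]\}$$
are compact, convex and nonincreasing in $s$, and $\pi_s\in K(s)$. Put $\rho=\sigma/(3+3\sigma)$ and, for integers $m\ge1$,
$$\rho_m=\rho\,4^{-dm},\quad T_m=\frac1\nu\ln\frac1{\rho_m},\quad K_m(s)=K(s)+\rho_m\mathbb B,\quad\Phi_m(s)=\ln\operatorname{vol}K_m(s).$$
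Then $T_m\le C'dm$. The function $\Phi_m$ is nonincreasing, and its total decrease is at most $d\ln(1+1/\rho_m)\le C'd^2m$. Consequently,
$$\int_{s_1}^{+\infty}\big(\Phi_m(s)-\Phi_m(s+T_m)\big)ds\le C'd^3m^2.\tag{11}$$

The level sets of $\lfloor\Phi_m\rfloor$ partition $[s_1,+\infty)$ into at most $C'd^2m$ intervals, possibly degenerate. For such an interval $I$ let $K_I=\bigcap_{s\in I}K(s)$. By compactness, $K_I\neq\emptyset$ and $K_I+\rho_m\mathbb B=\bigcap_{s\in I}K_m(s)$. Hence
$$\operatorname{vol}(K_I+\rho_m\mathbb B)\ge e^{-1}\operatorname{vol}K_m(s)\qquad\text{for }s\in I.\tag{12}$$

Let $\xi_I$ be the centroid of $K_I+\rho_m\mathbb B$. On $I$, define $\zeta_m$ to be a fixed point of $K_I$ within distance $\rho_m$ of $\xi_I$. Put $h_m(s)=e^{-\nu(\sup I-s)}$ on $I$, with $h_m=0$ if $I$ is unbounded. By the definition of $K_I$,
$$L_s(\zeta_m(s))\le h_m(s),\qquad\operatorname{Var}\zeta_m+\int h_m\le C'd^2m.\tag{13}$$
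Finally, set
$$g_m(s)=e^2\sigma\,2^{-d(m-1)}(1+\sigma)^{3d}\big(\Phi_m(s)-\Phi_m(s+T_m)\big),$$
$$\zeta=\sum_{m\ge1}2^{-m}\zeta_m,\qquad g=\sum_{m\ge1}(2^{-m}h_m+g_m).$$
Estimate (10) follows from (11) and (13).

**Proof of (9).** Fix $s$ and put $\varphi=L_s(\pi_s)\le1$. Note that $L_s(\zeta(s))=\sum2^{-m}L_s(\zeta_m(s))$. If $\varphi\le0$, then (9) follows from (13).

Otherwise choose $m$ with $4^{-dm}<\varphi\le4^{-d(m-1)}$. If $L_s(\zeta_m(s))\le-2^m\sigma\varphi$, the $m$-th term cancels $\sigma\varphi$, and (9) follows again from (13).

In the remaining case it suffices to prove $g_m(s)\ge\sigma\varphi$. Let $I$ be the interval of the $m$-th partition containing $s$. Then $L_s(\xi_I)\ge-(2^m\sigma+\rho)\varphi$. By Lemma A.1 and (12), the set
$$U=\{\xi\in K_I+\rho_m\mathbb B:\ L_s(\xi)\ge L_s(\xi_I)\}$$
has volume at least $e^{-2}\operatorname{vol}K_m(s)$.

Let $\vartheta=2^{1-m}(1+\sigma)^{-3}$ and $U'=(1-\vartheta)\pi_s+\vartheta U\subseteq K_m(s)$. Since $1+2^m\sigma+\rho\le(1+\rho)2^{m-1}(1+\sigma)^2$, we have
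$$\vartheta(1+2^m\sigma+\rho)\le\frac{1+\rho}{1+\sigma}=(1+\rho)(1-3\rho)\le1-2\rho.$$
Therefore $L_s\ge2\rho\varphi>2\rho_m$ on $U'$. On $K_m(s+T_m)$, however, $L_s\le e^{-\nu T_m}+\rho_m=2\rho_m$. These two subsets of $K_m(s)$ are disjoint, so
$$\Phi_m(s)-\Phi_m(s+T_m)\ge e^{-2}\vartheta^d.$$
This gives $g_m(s)\ge\sigma4^{-d(m-1)}\ge\sigma\varphi$. ■

**Theorem 5.** *Let $\mathcal H=\mathbb R^d$ and let $\lambda$ be admissible. Every trajectory of (1) has the following properties.*

*(i) (uniform bound) There is $\Lambda>1$, depending only on $\alpha$ and $\lambda$, such that*
$$\|x(t)-x^*\|+t\|\dot x(t)\|\le D_0\exp\big(Cd^3\Lambda^d\big)\qquad\text{for all }t\ge t_0.$$
*If $\lambda<\lambda_j$, one can take $\Lambda=(\lambda_j/\lambda)^{C_\alpha}$.*

*(ii) (convergence) $x(t)$ converges to a point of $S$, which is $x^*$ if $\int^{+\infty}t\epsilon(t)dt=+\infty$.*

*(iii) (rates) $\|\dot x(t)\|=o(1/t)$ and $\|A_{\lambda(t)}(x(t))\|=o(1/t^2)$. If $j=1$, then $f(\operatorname{prox}_{\lambda(t)f}(x(t)))-\min f\le f_{\lambda(t)}(x(t))-\min f=o(1/t^2)$.*

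*Proof.* If $D_0=0$ the trajectory vanishes, so assume $D_0>0$.

**Energy functional.** Put $k=3+1/(a\lambda)$. Let $\theta=4\Delta/a$ if $\Delta>0$, and $\theta=1$ otherwise. For a time $s_1\ge s_0$ to be fixed below, define the moving average $\bar y$ by
$$\bar y'=k(y-\bar y),\qquad\bar y(s_1)=y(s_1).$$
For $z\in S$ set
$$Z:=\frac12\|v\|^2+\frac1{2\lambda}\|u-\bar y\|^2,\qquad V:=W+\theta Z.$$
There is $M\ge1$, depending only on $\alpha$ and $\lambda$, with $N\le M\sqrt V$. If $\Delta>0$, the coefficient of $\|v\|^2$ in $V$ is at least $a\lambda_j+j/4$. By (7), $M$ can then be chosen to depend only on $\alpha$.

Using $u-\bar y=\lambda w+(y-\bar y)$ and $k\ge1/(a\lambda)$, we find
$$\begin{aligned}\mathcal DZ&=-a\|v\|^2+\frac1\lambda\langle y-\bar y,v\rangle-\frac k\lambda\|y-\bar y\|^2+k\langle w,\bar y-y\rangle\\&\le-\frac a2\|v\|^2-\frac k{2\lambda}\|y-\bar y\|^2-kF+k\ell_s(\bar y).\end{aligned}$$
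As $\Delta\le a\theta/4$, this and (6) give $\mathcal DV\le-P+\theta k\ell_s(\bar y)+\ell_s(z)$, where
$$P:=\frac{a\theta}4\|v\|^2+\lambda\|av+w\|^2+\frac{\theta k}{2\lambda}\|y-\bar y\|^2+\theta kF.$$
The function $P$ does not depend on $z$, and
$$\|v\|^2+\|w\|^2\le CP,\qquad V\le a\|X\|^2+CP.\tag{14}$$

We have $\nabla_vV=X+c_1v$ with $c_1=2a\lambda+j/2+\theta$. By (14),
$$-\langle X,X+c_1v\rangle\le-\frac12\|X\|^2+\frac{c_1^2}2\|v\|^2\le-\frac V{2a}+CP.$$
Fix $s_1$ so that $C\mu\le1/2$ on $[s_1,+\infty)$ for this last constant. Then (5) yields, for $s\ge s_1$,
$$V'+\frac P2+\mu\Big(\frac V{2a}+\langle z,X+c_1v\rangle\Big)\le\theta k\ell_s(\bar y)+\ell_s(z)+CbV.\tag{15}$$

**The moving anchor.** Let $\kappa\in(0,1]$. Let $R$ be a positive, continuous, nondecreasing function on $[s_1,+\infty)$ such that, with $\nu$ from Lemma 3,
$$\max\{M\sqrt V,\|z\|\}\le R,\qquad R(s)\le Ce^{(2-\nu)(s-r)}R(r)\quad\text{for }r\le s.\tag{16}$$
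We claim that there is a nondecreasing function $\Omega$ such that, for all $r_2\ge r_1\ge s_1$,
$$\begin{aligned}&V(r_2)-V(r_1)+\int_{r_1}^{r_2}\Big[\frac P2+\mu\Big(\frac V{2a}+\langle z,X+c_1v\rangle\Big)\Big]ds\\&\qquad\le R(r_2)^2\Big[3\alpha\kappa+2\kappa\int_{r_1}^{r_2}\mu\,ds+\Omega(r_2)-\Omega(r_1)\Big],\end{aligned}\tag{17}$$
and
$$0\le\Omega\le C_\kappa d^3(1+\theta k/\kappa)^{3d}.\tag{18}$$
Here $C_\kappa$ depends only on $\kappa$ and the parameters.

First, for $r,\tau\in[s_1,s]$,
$$\ell_r(y(\tau))\le\frac2\lambda R(s)^2e^{2(r-\tau)}.\tag{19}$$
Indeed, if $j=0$, monotonicity bounds the left side by $e^{2(r-\tau)}\langle w(\tau),y(\tau)-y(r)\rangle$. If $j=1$, convexity bounds it by $e^{2(r-\tau)}F(\tau)$. In both cases (4) gives (19).

Now $\bar y(s)=e^{-k(s-s_1)}y(s_1)+\int_{s_1}^ske^{-k(s-\tau)}y(\tau)d\tau$ is an average of values of $y$. Since $k\ge3$, (4) and (19) give
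$$\|\bar y(s)-z\|\le R(s),\qquad\ell_r(\bar y(s))\le\frac8\lambda R(s)^2e^{-2(s-r)}\quad\text{for }s_1\le r\le s.$$
Define
$$\pi_s=\frac{\bar y(s)-z}{R(s)},\qquad L_s(\xi)=\frac{\ell_s(z+R(s)\xi)}{C_1R(s)^2}.$$
As $\ell_r(z)\le0$ and $R(r)\le R(s)$, we obtain
$$L_r(\pi_s)\le\frac{\ell_r(\bar y(s))}{C_1R(r)R(s)}\le\frac8{\lambda C_1}\frac{R(s)}{R(r)}e^{-2(s-r)}.$$
Also $\|\nabla L_s\|\le1/(\lambda C_1)$. By (16), the hypotheses of Lemma 4 hold if $C_1$ is large enough in terms of the parameters.

Apply that lemma with $\sigma=\theta k/\kappa$. Since $\ell_s(z)\le\kappa\ell_s(z)=\kappa\ell_s(z+R\zeta)-\kappa\langle w,R\zeta\rangle$, we get
$$\theta k\ell_s(\bar y)+\ell_s(z)\le\kappa C_1R^2g-\kappa\langle w,R\zeta\rangle.\tag{20}$$
By (2), $-w=(v+aX)'-bw+\mu u$. Moreover, $\|v+aX\|\le\alpha R$ and $\|u\|\le2R$. On $I=[r_1,r_2]$ we have $\operatorname{Var}_I(R\zeta)\le R(r_2)(1+\operatorname{Var}_I\zeta)$. Integration by parts therefore gives
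$$-\int_I\langle w,R\zeta\rangle\le R(r_2)^2\Big[\alpha(3+\operatorname{Var}_I\zeta)+\frac1\lambda\int_Ib+2\int_I\mu\Big].$$
Together with (15) and (20), this proves (17) and (18) for
$$\Omega(s)=\alpha\operatorname{Var}_{[s_1,s]}\zeta+\int_{s_1}^s(C_1g+Cb).$$

**Counting the doublings.** Take $z=x^*$, $\kappa=1/(24\alpha M^2)$ and
$$R_0=D_0+M\sqrt{V(s_1)}+\frac{(1+c_1)\|x^*\|}\kappa,\qquad R(s)=\max\Big\{R_0,\max_{[s_1,s]}M\sqrt V\Big\}.$$
Since $V(s)\le C\max_{[s_1,s]}N^2$, Lemma 3(a) gives (16), as well as $R_0\le CD_0$.

Suppose that $M\sqrt V$ reaches $2^nR_0$, where $n\ge1$. Let $r_2$ be the first time at which it does, and let $r_1$ be the last earlier time at which it equals $2^{n-1}R_0$. Then $R(r_2)=2^nR_0$, and on $[r_1,r_2]$,
$$V\ge\frac{R(r_2)^2}{4M^2},\qquad|\langle z,X+c_1v\rangle|\le\kappa R(r_2)^2.$$
Dividing (17) by $R(r_2)^2$ gives
$$\frac3{4M^2}+\Big(\frac1{8aM^2}-3\kappa\Big)\int_{r_1}^{r_2}\mu\le3\alpha\kappa+\Omega(r_2)-\Omega(r_1).$$
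By the choice of $\kappa$, it follows that $\Omega(r_2)-\Omega(r_1)\ge1/(2M^2)$.

The intervals belonging to different $n$ do not overlap. Hence $n\le2M^2\sup\Omega$, and (18) proves (i) with $\Lambda=(1+\theta k/\kappa)^3$. If $\lambda<\lambda_j$, then $\theta k/\kappa\le C_\alpha(\lambda_j-\lambda)/\lambda$. Bernoulli's inequality then gives $\Lambda\le(\lambda_j/\lambda)^{C_\alpha}$.

**Convergence.** We now know that $V$ is bounded for every $z\in S$. Thus (17) holds with a constant $R$ and every $\kappa\in(0,1]$. We will also use the following consequence of (3), (14) and the closedness of the graph of $A$:
$$\text{if }s_n\to+\infty\text{ and }P(s_n)\to0,\text{ then every cluster point of }u(s_n)\text{ lies in }S.\tag{21}$$

*Case $\int\mu<+\infty$.* By (17), $P$ is integrable and $\limsup V\le\liminf V+3\alpha\kappa R^2$. As $\kappa$ is arbitrary, $V$ has a limit for every $z\in S$. Choose $s_n\to+\infty$ such that $P(s_n)\to0$ and $u(s_n)$ converges. By (21) its limit lies in $S$, and we take it as $z$. By (14), $V(s_n)\to0$. Hence $V\to0$.

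*Case $\int\mu=+\infty$.* Take $z=x^*$. For each $\kappa$ there is a number $m$ such that
$$-\langle x^*,X+c_1v\rangle\le\kappa R^2+mP\qquad\text{for large }s.$$
Otherwise we would find $s_n\to+\infty$ with $P(s_n)\to0$ along which the left side exceeds $\kappa R^2$. This contradicts (14), (21) and the inequality $\langle x^*,\xi-x^*\rangle\ge0$ for $\xi\in S$.

Since $\mu\to0$ and $\Omega$ is bounded, (17) gives, for all large $r_1$ and all $r_2\ge r_1$,
$$V(r_2)\le V(r_1)+4\alpha\kappa R^2+\int_{r_1}^{r_2}\mu\Big(3\kappa R^2-\frac V{2a}\Big).$$
Thus $V$ cannot stay above $8a\kappa R^2$ on a half-line. Applying the same inequality from the start of each excursion above that level gives $\limsup V\le(8a+4\alpha)\kappa R^2$. Letting $\kappa\to0$, we obtain $V\to0$.

In both cases $N\to0$ for the chosen $z$. This proves (ii), and (iii) follows from (4) and $t\dot x=v-bw$. ■

**Remark 6.** For general operators, some lower bound on $\lambda$ is necessary. Let $\beta=0$, $\epsilon=0$ and $\mathcal H=\mathbb C$. Put $m=4+i\omega$ and $p=m(m+a)$. Then $x(t)=t^m$ is an unbounded trajectory for
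$$A(\xi)=c|\xi|^{-1/2}\xi,\qquad A(0)=0,\qquad c=-\frac{p\,|1+\lambda p|^{1/2}}{1+\lambda p},$$
with resolvent point $(1+\lambda p)x(t)$. Choosing first $\omega$ large and then $\lambda$ small, we have $|\operatorname{Im}c|\le\operatorname{Re}c$. In polar frames, the symmetric part of the derivative of $A$ is $|\xi|^{-1/2}$ times the matrix with diagonal entries $\frac12\operatorname{Re}c$, $\operatorname{Re}c$ and off-diagonal entries $-\frac14\operatorname{Im}c$. This matrix is positive definite. Being also continuous, $A$ is maximally monotone.

## 4 Lower bounds for maximally monotone operators

We first construct a solution of (2) along a slowly expanding screw line, and then an operator for which (3) holds. The line has very small correlations with its own distant past, apart from a constant component. In $\mathbb R^d$ this can be maintained for a time $s$ exponential in $d$. In this section and the next, $d=\dim\mathcal H$ may be infinite.

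**Lemma 7.** *Let $\lambda<\lambda_j$, and put*
$$\omega^2=c_0\Delta,\qquad\gamma=\frac{\Delta\omega^2}{4a},\qquad H=\frac1{2\omega},$$
*where $c_0>0$ is small enough in terms of $\alpha$. There are $s_2\ge\max\{s_0,1\}$ and $d_0$, depending only on the parameters, with the following property.*

*Let $d\ge d_0$, let $c$ be the constant of Lemma A.2, and put $T=\exp(c\omega^6d)$ and $I=[s_2,s_2+T)$. Then there are $C^1$ curves $u,v,w:I\to\mathcal H$ which solve (2) and have norms at most $C_\alpha e^{\gamma s}$. With*
$$y=u-\lambda w,\qquad g(s)=e^{-2s}w(s),\qquad\varphi(s)=-\int_s^{s_2+T}\langle g,y'\rangle,$$
*they satisfy, for $s,r\in I$,*
$$\langle w(s),y(s)\rangle\ge\Big(\frac{ja}2+\frac\Delta4\Big)\omega^2e^{2\gamma s},\tag{22}$$
$$\langle w(s),y(r)\rangle\le-\frac\Delta8\omega^2e^{\gamma(s+r)}\qquad\text{if }r\ge s+H,\tag{23}$$
$$|\langle w(s),y'(r)\rangle|\le C_\alpha\omega^2e^{\gamma(s+r)},\tag{24}$$
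$$\varphi(r)\ge\varphi(s)+\langle g(s),y(r)-y(s)\rangle\qquad\text{if }r\le s+H,\tag{25}$$
$$0\le e^{2s}\varphi(s)\le\Big(\frac a2+\frac\Delta4\Big)\omega^2e^{2\gamma s},\qquad e^{2s}\varphi(s)\ge c_\alpha\omega^2e^{2\gamma s}\ \text{ if }s+1\in I.\tag{26}$$
*The constants $c_\alpha,C_\alpha$ do not depend on $c_0$.*

*Proof.* Note that $0<\Delta<1$ and $0<\lambda a^2<1$. In this proof the constants implied by $\mathcal O$ depend only on $\alpha$. We take $c_0$ so small that $\omega\le\min\{1,a/2\}$ and $\gamma\le1/2$, and we decrease it further as needed. In particular, an error $\mathcal O(\omega^4)$ can be made smaller than any fixed fraction of $\Delta\omega^2$.

**The model curve.** Let $E$ and $\mathcal K$ be given by Lemma A.2 with $\eta=\omega^3$, and let $\mathcal G(\tau)=e^{-\tau^2/2}$. Define
$$\hat u(s)=e^{\gamma s}E(\omega s),\qquad w=-\hat u''-a\hat u',\qquad\hat y=\hat u-\lambda w.$$
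We have $\|E\|^2=1+\mathcal K(0)$ and $\|E^{(i)}\|^2=|\mathcal K^{(2i)}(0)|$ for $i=1,2,3$. Hence $\hat u,\hat u',w,w'$ are $\mathcal O(e^{\gamma s})$.

Differentiating $\langle\hat u(s),\hat u(r)\rangle=e^{\gamma(s+r)}(1+\mathcal K(\omega(r-s)))$ gives
$$\langle w(s),\hat y(r)\rangle=e^{\gamma(s+r)}\psi(r-s).\tag{27}$$
Here, with $p=\gamma(\gamma+a)$, $a_\gamma=a+2\gamma$ and $\tau=\omega h$,
$$\begin{aligned}\psi(h)&=-(p-a_\gamma\partial_h+\partial_h^2)\big(1+\lambda(p+a_\gamma\partial_h+\partial_h^2)\big)\big(1+\mathcal K(\omega h)\big)\\&=-(p+\lambda p^2)(1+\mathcal K(\tau))+a_\gamma\omega\mathcal K'(\tau)-(1+2\lambda p-\lambda a_\gamma^2)\omega^2\mathcal K''(\tau)-\lambda\omega^4\mathcal K^{(4)}(\tau).\end{aligned}$$
We have $\gamma=\mathcal O(\omega^2)$ and $p=\Delta\omega^2/4+\mathcal O(\omega^4)$. Therefore, uniformly for $|h|\le T$,
$$\psi(h)=-\frac{\Delta\omega^2}4(1+\mathcal G(\tau))+\big[(1-\lambda a^2)\omega^2(1-\tau^2)-a_\gamma\omega\tau\big]\mathcal G(\tau)+\mathcal O(\omega^4),\tag{28}$$
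$$\psi(h)=\mathcal O(\omega),\qquad\psi'(h)=-a\omega^2(1-\tau^2)\mathcal G(\tau)+\mathcal O(\omega^3),\qquad\psi''(h)=\mathcal O(\omega^3).\tag{29}$$
Since $\mathcal K$ is even and $1-\lambda a^2=\Delta+ja/2$, we also have
$$\psi(0)=\frac{ja+\Delta}2\omega^2+\mathcal O(\omega^4),\qquad\psi'(0)=-a\omega^2+\mathcal O(\omega^4).\tag{30}$$

**The Newton and Tikhonov terms.** Keep this $w$. Let $(u,v)$ solve the linear system (2) with $(u,v)(s_2)=(\hat u,\hat u')(s_2)$. The difference $Y=(u-\hat u,v-\hat u')$ vanishes at $s_2$ and satisfies
$$Y'=(Y_2,-aY_2)+(-bw,\ \alpha bw-\mu u).$$
The flow generated by the first term is bounded by $C_\alpha$ for positive times. Put $\rho=\sup_{s\ge s_2}(b+\mu)$ and $m(s)=\max_{r\in[s_2,s]}e^{-\gamma r}\|Y(r)\|$. Variation of constants gives
$$m(s)\le C_\alpha\rho\gamma^{-1}(1+m(s)).$$
Choose $s_2$, independently of $d$, so that $\rho\le\omega^4$ and $C_\alpha\rho/\gamma\le\omega^4/2$. Then $m\le\omega^4$. Since $y-\hat y=Y_1$ and $Y_1'=Y_2-bw$, we obtain
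$$\|y-\hat y\|+\|y'-\hat y'\|=\mathcal O(\omega^4e^{\gamma s}).\tag{31}$$

**The inequalities.** Estimate (22) follows from (27), (30) and (31). For $\tau\ge1/2$ the square bracket in (28) is nonpositive, which gives (23).

Differentiating (27) and using (29)–(31), we find, with $\tau=\omega(r-s)$,
$$\begin{aligned}\langle w(s),y'(r)\rangle&=-\omega^2e^{\gamma(s+r)}\big[a(1-\tau^2)\mathcal G(\tau)+\mathcal O(\omega)\big],\\\langle w'(s)-2w(s),y'(r)\rangle&=\omega^2e^{\gamma(s+r)}\big[2a(1-\tau^2)\mathcal G(\tau)+\mathcal O(\omega)\big],\\\langle w(s),y'(s)\rangle&=-\omega^2e^{2\gamma s}\big[a+\mathcal O(\omega^2)\big].\end{aligned}\tag{32}$$
The first line gives (24). Integrating the third line gives (26), because $(a+\mathcal O(\omega^2))/(2-2\gamma)=a/2+\mathcal O(\omega^2)$.

To prove (25), put $\Theta(s,r)=\langle g(r)-g(s),y'(r)\rangle$. The left side of (25) minus its right side equals $\int_s^r\Theta(s,\sigma)d\sigma$. It therefore suffices to show that $\Theta(s,r)$ has the sign of $r-s$ whenever $r\le s+H$.

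If $|r-s|\le H$, this follows from $\Theta(s,r)=\int_s^r\langle g'(\sigma),y'(r)\rangle d\sigma$, since the second line of (32) is positive for $|\tau|\le1/2$. If $r<s-H$, then (24) and the third line of (32) give
$$\Theta(s,r)\le\omega^2e^{(2\gamma-2)r}\Big(-\frac a2+C_\alpha e^{-(2-\gamma)H}\Big)<0.\qquad■$$

**Theorem 8.** *Let $0<\lambda<\lambda_0$ and $\delta=\lambda_0-\lambda$. There are $\gamma=c_\alpha\delta^2$ and numbers $t_1,d_0$, depending only on the parameters, with the following property. If $d=\dim\mathcal H\ge d_0$, there exist a maximally monotone operator $A$ with $0\in A0$ and a trajectory of (1) with $0<D_0\le C$ such that*
$$\frac{\|x(t)\|}\lambda\ge t^2\|A_{\lambda(t)}(x(t))\|\ge\frac{t^\gamma}C\qquad\text{for }t_1\le t<\exp\big(\exp(c_\alpha\delta^3d)\big).\tag{33}$$

*Proof.* **The operator.** Apply Lemma 7 with $j=0$. We show that the pairs $(y(s),g(s))$, $s\in I$, together with $(0,0)$, form a monotone set. Comparison with $(0,0)$ is covered by (22). For $|r-s|\le H$, add (25) to the same inequality with $r$ and $s$ interchanged.

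Let $h=r-s>H$. By (22) and (23),
$$\langle g(s),y(s)-y(r)\rangle\ge\frac\Delta8\omega^2e^{-2s+\gamma(s+r)}.$$
Integrating (24) gives
$$|\langle g(r),y(r)-y(s)\rangle|\le C_\alpha\omega^2he^{-(2-\gamma)h}e^{-2s+\gamma(s+r)}.$$
Since $he^{-h}\le2/h^2\le8c_0\Delta$, the first expression dominates the second if $c_0$ is small. The set is thus monotone. By Zorn's lemma it is contained in the graph of a maximally monotone operator $A$, for which $x^*=0$.

**The trajectory.** Relations (2) and (3) hold on $I$. Extend this solution to $[s_0,+\infty)$. At time $s_2$ it is nonzero and bounded independently of $d$. Gronwall's lemma on $[s_0,s_2]$, with $\lambda\|w\|\le\|u\|$, gives $0<D_0\le C$.

From (22) and $\|y(s)\|\le Ce^{\gamma s}$ we get $\|w(s)\|\ge e^{\gamma s}/C$ on $I$. Finally, $\gamma$ and $\omega^6$ are multiples of $\delta^2$ and $\delta^3$ by constants depending only on $\alpha$. This proves (33) with $t_1=e^{s_2}$. ■

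## 5 Nonsmooth convex optimization

When $\lambda<\lambda_1$, the same curves can be realized by a subdifferential.

**Theorem 9.** *Let $1<\alpha<3$, $0<\lambda<\lambda_1$ and $\delta=\lambda_1-\lambda$. Then the conclusion of Theorem 8 holds with $A=\partial f$, where $f:\mathcal H\to\mathbb R$ is convex and Lipschitz continuous and $f(0)=\min f=0$. Moreover, on the time interval in (33),*
$$f(\operatorname{prox}_{\lambda(t)f}(x(t)))-\min f\ge\frac{t^{2\gamma-2}}C.$$

*Proof.* Apply Lemma 7 with $j=1$ and define
$$f(\xi)=\max\Big\{0,\ \sup_{s\in I}\big[\varphi(s)+\langle g(s),\xi-y(s)\rangle\big]\Big\}.$$
By (22) and (26), $\varphi(s)\le\langle g(s),y(s)\rangle$. Hence $f(0)=0=\min f$. Since $g$ is bounded on $I$, the convex function $f$ is finite and Lipschitz continuous.

If $r\ge s+H$, then by (23),
$$\varphi(s)+\langle g(s),y(r)-y(s)\rangle\le\langle g(s),y(r)\rangle\le0\le\varphi(r).$$
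Thus (25) holds for all $s,r\in I$. It follows that $f(y(r))=\varphi(r)$ and $g(r)\in\partial f(y(r))$ for every $r\in I$.

The trajectory and (33) are now obtained as in Theorem 8. The bound for the values is the last inequality in (26), which applies on the interval in (33) because $s_2\ge1$. ■

*Proof of Theorem 1.* By (4), the numerators defining $\Gamma_0(d)$ and $\Gamma_1(d)$ are at most $\|x(t)-x^*\|/\lambda$ and $\|x(t)-x^*\|^2/(2\lambda)$, respectively. Under the hypotheses of (i), Theorem 5(i) therefore gives, for every $d$,
$$\Gamma_j(d)\le\exp\Big(Cd^3(\lambda_j/\lambda)^{C_\alpha d}\Big).$$
Theorems 8 and 9 give, for large $d$,
$$\Gamma_j(d)\ge\frac1C\exp\Big(c_\alpha(\lambda_j-\lambda)^2e^{c_\alpha(\lambda_j-\lambda)^3d}\Big).$$
This proves (i). Statement (ii) follows from Proposition 2, and (iii) from Theorem 5. Statement (iv) follows from Theorems 8 and 9 with $d=+\infty$, together with Lemma 3(b) and (4). ■

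**Remark 10.** Theorem 1(i) determines the order of $\ln\ln\Gamma_j(d)$ for each fixed admissible $\lambda<\lambda_j$. It does not determine the coefficient of $d$: as $\lambda\uparrow\lambda_j$, our lower bound for it is cubic in $\lambda_j-\lambda$, and our upper bound is linear. We also do not claim that $\underline\lambda$ is the smallest possible bound in Theorem 5.

## A Appendix

**Lemma A.1** (Grünbaum [11]). *Let $K\subseteq\mathbb R^d$ be compact and convex with nonempty interior. Every closed half-space containing the centroid of $K$ contains at least the fraction $1/e$ of its volume.*

The next lemma is a version, with derivatives, of the random Fourier feature approximation in [16].

**Lemma A.2.** *Let $\mathcal G(\tau)=e^{-\tau^2/2}$. There are absolute constants $c,C_0>0$ with the following property. Let $\eta\in(0,1]$, and let $d=\dim\mathcal H$ be infinite or large enough in terms of $\eta$. Then there exist a smooth curve $E:\mathbb R\to\mathcal H$ and a smooth even function $\mathcal K$ such that $\langle E(\tau_1),E(\tau_2)\rangle=1+\mathcal K(\tau_2-\tau_1)$ and*
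$$|\mathcal K^{(m)}(\tau)-\mathcal G^{(m)}(\tau)|\le C_0\eta\qquad\text{for }0\le m\le6,\ |\tau|\le\exp(c\eta^2d).$$

*Proof.* Let $\xi$ be a standard Gaussian variable, so that $\mathbb E\cos(\xi\tau)=\mathcal G(\tau)$. If $d=+\infty$, take $E(\tau)=(1,e^{i\xi\tau})$ in the product of $\mathbb R$ and the complex $L^2$ space of the Gaussian measure. This is a separable real Hilbert space, so it embeds isometrically in $\mathcal H$. Here $\mathcal K=\mathcal G$.

Let $6\le d<+\infty$ and $n=\lfloor(d-1)/2\rfloor\ge d/3$. Take independent copies $\xi_1,\dots,\xi_n$ of $\xi\mathbf 1_{\{\xi^6\le1/\eta\}}$ and put
$$E(\tau)=\big(1,n^{-1/2}e^{i\xi_1\tau},\dots,n^{-1/2}e^{i\xi_n\tau}\big)\in\mathbb R\times\mathbb C^n,\qquad\mathcal K(\tau)=\frac1n\sum_{l=1}^n\cos(\xi_l\tau).$$
For $m\le6$, the truncation causes an error
$$|\mathbb E\mathcal K^{(m)}(\tau)-\mathcal G^{(m)}(\tau)|\le2\,\mathbb E\big[\xi^6\mathbf 1_{\{\xi^6>1/\eta\}}\big]\le2\eta\,\mathbb E\xi^{12}.$$

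Bernstein's inequality [10] states that the mean of $n$ independent centered variables, bounded by $B$ and with variances at most $\sigma^2$, exceeds $\eta$ in modulus with probability at most $2\exp(-n\eta^2/(2\sigma^2+2B\eta/3))$. We apply it with $B=2/\eta$ and $\sigma^2=\mathbb E\xi^{12}$. For an absolute constant $c>0$ and all fixed $\tau$ and $m\le6$, it gives
$$\mathbb P\big(|\mathcal K^{(m)}(\tau)-\mathbb E\mathcal K^{(m)}(\tau)|>\eta\big)\le2e^{-2c\eta^2d}.$$

Take a union bound over $0\le m\le6$ and over the multiples of $\eta^3$ in $[0,e^{c\eta^2d}]$. The total probability is at most $14(\eta^{-3}e^{c\eta^2d}+1)e^{-2c\eta^2d}$, which is less than $1$ for large $d$. Fix a realization for which none of these deviations occurs. Both $\mathcal K^{(m)}$ and its expectation are Lipschitz continuous with constant $\eta^{-7/6}\le\eta^{-2}$, so they differ by at most $3\eta$ on the whole interval. Negative $\tau$ are covered by evenness. ■
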